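\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PB}{P_{\mathrm B}}
\newcommand{\PI}{P_{\mathrm I}}
\newcommand{\PS}{P_{\mathrm S}}
\newcommand{\PW}{P_{\mathrm W}}

\begin{document}
\title{Constant-Factor Age-Energy Trade-off under Arbitrary Updates with a Slightly Faster Exponential Server}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time services need remote copies that stay synchronized with their sources, and servers that sleep whenever they can. The resulting trade-off between age-of-synchronization (AoS) and energy has been analyzed for particular policies, mostly under Poisson updates. In this paper, we compare with all policies, and the update times of the $M$ sources may have any joint law that is not influenced by the server. The server can be time-shared, its service and wake-up times are exponential, and its idle power does not exceed its busy or wake-up power. We give an explicit policy which, on a server faster by a factor $1+\varepsilon$, keeps the long-run sum of weighted AoS and power within a factor $O(\varepsilon^{-6})$ of every causal policy, and within $O(\varepsilon^{-4})$ if the service rates are equal. The factor depends on no other parameter. The policy uses the law of the updates only through a scalar forecast over one wake-up time. Without the forecast, it competes even with policies that know all future updates, at an extra factor $O(1+(\mu\theta)^2)$, where $\mu$ is the largest service rate and $\theta$ is the mean wake-up time. Against such policies, we show that this extra factor has the optimal order, that some speed-up is necessary, and that no constant speed-up suffices when service times are constant.
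\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ews} feeds, caches and monitoring systems all keep local copies of data that change elsewhere. Refreshing a copy costs energy, and so does keeping a server ready to refresh it. A sleeping server saves that energy, but it needs both energy and time to restart, and it then faces a backlog. An operator must therefore decide when to wake the server, which sources to refresh, and in what order.

Freshness is commonly measured by the age-of-information (AoI) \cite{aoi}. When the data change only at discrete instants, a more faithful metric is the age-of-synchronization (AoS) \cite{aos}, which is zero while the copy is correct and grows from the first change that the copy misses. Gong and Huang \cite{gh} computed the average AoS and power of a multi-source server under three wake-up policies and three preemption strategies. They found that the preferred strategy changes with the arrival rates, and they handled non-exponential examples one distribution at a time.

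Two questions lie behind that comparison. Is there a simple policy that is close to the best of \emph{all} policies, however many sources there are? And how much must it know about the updates, which in practice are bursty, correlated and non-stationary? In this paper, we answer both questions up to a constant factor, for an exponential server with a small margin of speed.

\subsection{Related Work}
Particular sleep policies were evaluated for AoS in \cite{hg,gh} and for AoI in \cite{xu}. AoS scheduling without a sleep mode was studied in \cite{tang,he}, through relaxations, index policies and asymptotic analysis under stationary random updates. For AoI, constant-factor guarantees appear in \cite{kadota}. Saurav and Vaze \cite{sv} obtained one for multi-source AoI plus transmission cost under renewal updates. Their factor grows with the variability of the updates, and their server does not sleep. Hsu and Tseng \cite{ht} treat adversarial inputs for a single source. We know of no earlier constant-factor guarantee for multi-source AoS with a finite service rate and a sleep mode.

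Several of our tools come from online algorithms. Idling for as long as a restart would cost is the ski-rental rule \cite{karlin}. Waking when the accumulated delay pays for the restart was used for flow time in \cite{lam}. Serving the most urgent items ahead of time, up to the fixed cost, comes from online joint replenishment \cite{buch,bien}. Our sharing rule is weighted latest-arrival processor sharing \cite{ep,gupta}, and our potential function is adapted from Edmonds, Im and Moseley \cite{eim}. Balancing conditional expected costs across a lead time is an idea from inventory control \cite{levi}.

These results do not cover our problem. In flow-time and broadcast scheduling every request pays for its own delay, whereas AoS charges only the oldest missed update of a source. Which updates are charged thus depends on the policy. Joint replenishment has no service capacity. Finally, a wake-up \emph{time} can make every policy that lacks advance information arbitrarily worse than the offline optimum, as Section~\ref{sec:limits} shows.

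\subsection{Main Results}
We combine a \emph{debt policy} for wake-up control with a \emph{Last-Come-First-Serve strategy with Proportional sharing (LCFS-P)}. The guarantees below assume the model of Section~\ref{sec:model}: exogenous updates, a time-shared server, exponential service and wake-up times, and idle power at most the busy and wake-up powers.

\begin{itemize}
\item First, at speed $1+\varepsilon$, the long-run cost (weighted AoS plus power) is $O(\varepsilon^{-6})$ times that of any causal policy at speed $1$, for every update process. With a common service rate, as in \cite{gh}, the factor is $O(\varepsilon^{-4})$. The factor on power alone can be brought arbitrarily close to $3+6\kappa$, where $\kappa\le1$ is the relative idle power, at the price of a larger factor on AoS.
\item Secondly, the update statistics enter through one number, the expected weight of the sources that change within about one wake-up time of the present. If it is replaced by zero, the policy needs no statistics and competes with policies that know the future, at an extra factor $O(1+(\mu\theta)^2)$.
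\item Then, for independent Poisson sources with total load $\rho<1$, no speed-up is needed, and the factor depends on $\rho$ only.
\item Finally, we prove lower bounds against policies that know the future. The factor $(\mu\theta)^2$ is unavoidable at any speed. A factor of order $\min\{\varepsilon^{-2},\sqrt M\}$ is unavoidable at speed $1+\varepsilon$. With constant service times, a bounded factor requires speed $\Omega(\log M/\log\log M)$.
\end{itemize}

Our constants are large, and we do not determine the optimal exponent of $\varepsilon$.

Section~\ref{sec:model} gives the model and the policy. Section~\ref{sec:frame} derives bounds that hold for all policies. Section~\ref{sec:results} proves the guarantees, Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{System Model}\label{sec:model}
There are $M$ sources, one server and one receiver. Source $i$ has a weight $w_i>0$ and a service rate $\mu_i=1/p_i$, and $\mu=\max_i\mu_i$. The update times of each source form a random, locally finite subset of $(0,\infty)$. Their joint law is arbitrary, so deterministic sequences are included.

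What is known about the sources at time $t$ is described by a filtration $(\F_t)$ that satisfies the usual conditions. It contains the updates up to $t$, and it may contain side information about later ones. A \emph{policy} acts on $\F_t$, its own history and private random numbers. It is \emph{uninformed} if $\F_t$ is generated by the past updates, and \emph{clairvoyant} if $\F_0=\F_\infty$. The sources are exogenous: all randomness of the server and the policy is independent of $\F_\infty$. A \emph{delivery} of source $i$ gives the receiver its newest update.

\begin{definition}[\cite{aos}]
If source $i$ has had no update since its last delivery (or since time $0$), then $\Delta_i(t)=0$. Otherwise, the AoS $\Delta_i(t)$ is the time elapsed since the first such update.
\end{definition}

The server is \emph{asleep}, \emph{waking} or \emph{awake}, and it is asleep before time $0$. A wake-up command starts a waking period, which is exponential with mean $\theta>0$ and cannot be aborted. An awake server may go to sleep at once. While awake, it gives source $i$ a share $x_i(t)\ge0$ of its time, with $\sum_ix_i(t)\le1$. Deliveries of source $i$ then occur with intensity $\mu_ix_i(t)$. Resending a synchronized source is allowed. Shares idealize rapid preemption, and the strategies of \cite{gh} use shares in $\{0,1\}$.

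An awake server is busy for the fraction $\sum_ix_i$ of the time and idle for the rest. The sleep, idle, wake-up and busy powers satisfy $\PS<\PI\le\min\{\PW,\PB\}$. Every policy pays $\PS$, so we subtract it from all four powers and take $\PS=0$. Put
\begin{equation}
\kappa=\frac{\PI}{\min\{\PW,\PB\}},\qquad e_0=\PW\theta,\qquad e_i=\PB p_i .
\end{equation}
Thus $e_0$ and $e_i$ are the mean energies of a wake-up and of a delivery. A server of \emph{speed} $s\ge1$ has rates $s\mu_i$ and busy power $s\PB$, so speed does not reduce the energy per delivery.

Fix a horizon $T$. For a policy $\pi$, let
\begin{equation}
A^\pi=\E\int_0^T\sum_iw_i\Delta_i^\pi(t)\,dt,\qquad J^\pi=A^\pi+\En^\pi,
\end{equation}
where $\En^\pi$ is the expected energy used in $[0,T]$. The symbols $A$ and $\En$ without superscript refer to the proposed policy. Its parameters are $\varepsilon,\delta\in(0,1]$, and we set
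\begin{equation}
K=16/\delta,\qquad \beta=\varepsilon^2/32 .
\end{equation}
The letter $B$ denotes a finite constant that may change from line to line. It may depend on the system parameters, $\varepsilon$ and $\delta$, but not on $T$, the update process or $\pi$.

\subsection{Wake-up Policy}
Let $U_i(t)\le\infty$ be the first update time of source $i$ strictly after $t$. Define
\begin{equation}\label{eq:g}
\begin{aligned}
g(t)&=\theta^2\sum_iw_i\,e^{-(U_i(t-\theta)-t)^+/\theta},\\
G(t)&=\E[g(t)\mid\F_t].
\end{aligned}
\end{equation}
We call $G$ the \emph{forecast}. It is $\theta^2$ times the expected weight of the sources that are updated between $t-\theta$ and the end of a wake-up started at $t$. We take $G$ to be the optional projection of $g$. It is right-continuous, because $g$ is bounded and right-continuous \cite[Ch.~VI]{dm}.

A \emph{job} $j$ arrives at time $r_j$ when a synchronized source is updated, and it leaves at the next delivery of that source. It inherits the source's parameters, which we write as $w_j$, $p_j$ and $e_j$. Its age is $a_j=t-r_j$ and its cost rate is $v_j=w_ja_j$. Its \emph{deadline}
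\begin{equation}
d_j=r_j+\sqrt{2Ke_j/w_j}
\end{equation}
is the time at which its accumulated cost would reach $Ke_j$. A job is first \emph{held} and later \emph{released}, and only released jobs are served.

The \textbf{debt policy} alternates between closed and open phases, starting with a closed one.
\begin{enumerate}
\item \emph{Closed phase.} No job is released. A debt grows from zero at rate
\begin{equation}
\frac{G(t)}{\theta}+\sum_{j\text{ held},\ d_j\le t}v_j(t).
\end{equation}
The phase ends when the debt reaches $Ke_0$.
\item \emph{Open phase.} It lasts $e_0/\PI$. If the server is asleep at its start, a wake-up command is issued. Overdue jobs are released at its start, and other jobs are released when their deadlines occur within it.
\item \emph{Working ahead.} At the end of an open phase, the held jobs are sorted by deadline. The longest prefix with $\sum e_j\le e_0$ is released. The next closed phase then begins.
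\item \emph{Sleeping.} In a closed phase, an awake server goes to sleep as soon as no released job remains and $G(t)\le K^2e_0$.
\end{enumerate}
The \emph{forecast-free} version uses $0$ in place of $G$.

\subsection{Preemption Strategy}
A new update replaces the stored packet of its source, and the job keeps its arrival time. Jobs are ordered by arrival time, with ties broken by source index.

Under \textbf{LCFS-P}, an awake server computes $R=\sum_{j\text{ released}}v_j$. If $R>0$, it divides $[0,R]$ into consecutive intervals $I_j$ of length $v_j$, oldest job first, and uses the shares
\begin{equation}\label{eq:share}
x_j=\frac{|I_j\cap[(1-\beta)R,\,R]|}{\beta R}.
\end{equation}
Hence the server works on the latest released jobs that together carry a fraction $\beta$ of the released cost rate. Note that $\sum_jx_j=1$ and $x_j\le v_j/(\beta R)$.

\section{Analysis Framework for Arbitrary Policies}\label{sec:frame}
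We first represent the randomness of the server by clocks. We then identify three costs that no policy can avoid.

\subsection{Clocks and Information}
A Poisson \emph{wake clock} of rate $1/\theta$ runs at all times, and a waking period ends at the first tick strictly after the command. Source $i$ has a Poisson \emph{service clock} of rate $s\mu_i$ with uniform marks in $[0,1]$. A tick is a delivery if its mark is below the share in force just before it. The policy never sees future ticks. When two policies are compared, they have the same updates and independent clocks.

Given $\F_\infty$, the clocks are still Poisson processes. Given the clocks and the private random numbers, the trajectory of a policy is adapted to $(\F_t)$. Consequently, if $\sigma$ is a stopping time of the policy and the event $Y_t$ is determined by its history up to $t$, then
\begin{equation}\label{eq:proj}
\begin{aligned}
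\E[g(\sigma);\sigma\le T]&=\E[G(\sigma);\sigma\le T],\\
\E[g(t);Y_t]&=\E[G(t);Y_t].
\end{aligned}
\end{equation}

\subsection{AoS and Energy of an Arbitrary Policy}
Call $\pi$ \emph{dormant} at $t$ if it is asleep throughout $[t-\theta,t]$. The first lemma says that a dormant policy pays, in expectation, at least the observable rate $G/\theta$.

\begin{lemma}\label{lem:forecast}
For every policy $\pi$ at any speed,
\begin{equation}
\E\int_0^T\one\{\pi\text{ dormant at }t\}\frac{G(t)}{\theta}\,dt\le A^\pi+B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $t\le T$ be a tick of the wake clock such that $\pi$ is asleep on $[t-\theta,t)$, and let $t'$ be the next tick. Then $\pi$ is not awake on $[t-\theta,t')$. With $b_i=(U_i(t-\theta)-t)^+$, it follows that $\Delta_i^\pi(u)\ge(u-t-b_i)^+$ for $u\in[t,t')$. The AoS cost of this interval is therefore at least
\[
c(t)=\tfrac12\sum_iw_i\big((t'-t-b_i)^+\big)^2 .
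\]
Given $\F_\infty$ and the past, $t'-t$ is exponential with mean $\theta$, so $c(t)$ has conditional mean $g(t)$. Ticks have rate $1/\theta$. By \eqref{eq:proj}, the expected sum of $c(t)$ over these ticks equals the left side of the lemma.

The intervals $[t,t')$ are disjoint, and only one extends beyond $T$. Its length is stochastically at most the sum of two independent exponentials of mean $\theta$. It therefore contributes at most $3\theta^2\sum_iw_i$ in expectation.
\end{IEEEproof}

Let $n^\pi$ be the number of wake-up commands of $\pi$ in $[0,T]$, let $T^\pi$ be the time for which it is not dormant, and let $n_i^\pi$ be its number of deliveries of source $i$.

\begin{lemma}\label{lem:bench}
For every policy $\pi$ at any speed $s\ge1$,
\begin{equation}
\E\Big[e_0n^\pi+\PI T^\pi+\sum_ie_in_i^\pi\Big]\le(1+2\kappa)\En^\pi+B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T_{\rm W}$, $T_{\rm I}$ and $T_{\rm B}$ be the expected waking, idle and busy times. Wake-ups are completed at rate $1/\theta$, and at most one is unfinished, so $\theta\,\E n^\pi\le T_{\rm W}+\theta$. Also,
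\[
\E T^\pi\le T_{\rm W}+T_{\rm I}+T_{\rm B}+\theta\,\E n^\pi,\qquad
\sum_ie_i\E n_i^\pi=s\PB T_{\rm B}.
\]
The left side of the lemma is thus at most
\[
(\PW+2\PI)T_{\rm W}+\PI T_{\rm I}+(s\PB+\PI)T_{\rm B}+2e_0 ,
\]
and the definition of $\kappa$ finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Let $j$ range over the jobs that arrive by time $T$ under any policy of speed at most $2$. For every policy $\pi$ of speed $1$, in any initial power state,
\begin{equation}
\E\sum_jw_jp_j^2\le12A^\pi+B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on $\F_\infty$. Cover the updates of source $i$ in $[0,T]$ greedily by disjoint windows $[u,u+p_i]$, each starting at an update. The number of jobs arriving in a window is at most one plus the number of deliveries in it, so its mean is at most $3$. With probability at least $e^{-a/p_i}$, policy $\pi$ does not deliver source $i$ in $(u,u+a]$. Its expected cost for this source in the window is hence at least
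\[
w_i\int_0^{p_i}ae^{-a/p_i}\,da\ge w_ip_i^2/4 .
\]
At most one window per source extends beyond $T$.
\end{IEEEproof}

\section{Age-Energy Analytical Results}\label{sec:results}
Put $\nu=2$ if all service rates are equal, and $\nu=3$ otherwise.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, run the debt policy with LCFS-P at speed $1+\varepsilon$. For every update process and filtration, every policy $\pi$ of speed $1$ with the same filtration, and every $T$,
\begin{align}
\En&\le(3+6\kappa)\,\En^\pi+\delta J^\pi+B,\label{eq:mainE}\\
A&\le C\,J^\pi+B,\label{eq:mainA}
\end{align}
where
\[
C=15K^2/\beta+4\beta^{-\nu}=O(\varepsilon^{-2}\delta^{-2}+\varepsilon^{-2\nu}).
\]
For the forecast-free version, the same bounds hold for every $\pi$ of speed $1$, including clairvoyant ones, with $C$ replaced by $C+24(\mu\theta)^2/\beta$.
\end{theorem}

We bound in turn the energy, the cost of jobs that cannot yet be served, and the cost of queueing. Throughout, $\pi$ is a fixed policy of speed $1$. The first two steps hold when the proposed policy has any speed in $[1,2]$.

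\subsection{Energy Analysis}
Let $[t_k,c_k]$, $k=1,\dots,N$, be the open phases that start by time $T$. For $k<N$, call $[t_k,t_{k+1}]$ a \emph{cycle}. Give it the first of the following types that applies.
\begin{enumerate}
\item Policy $\pi$ is never dormant during $[t_k,c_k]$.
\item Policy $\pi$ issues a wake-up command in $(t_k,t_{k+1}]$.
\item No job that is still held after working ahead at $c_k$ has its deadline by $t_{k+1}$.
\item All remaining cycles.
\end{enumerate}
In a cycle of type 3 or 4, $\pi$ is dormant at some time in $[t_k,c_k]$ and issues no command afterwards. It is therefore dormant throughout $[c_k,t_{k+1}]$.

Call a job released by time $T$ \emph{justified} if it is released at or after its deadline, or by working ahead in a cycle of type 4. Let $N_l$ be the number of cycles of type $l$, and put
\begin{equation}
\Lambda=(N_1+N_2+N_3)\,e_0+\sum_{j\text{ justified}}e_j .
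\end{equation}

\begin{lemma}\label{lem:lambda}
For both versions of the policy,
\begin{gather}
Ne_0\le\Lambda+e_0,\qquad\sum_{j\text{ released by }T}e_j\le\Lambda+e_0,\label{eq:count}\\
\E\Lambda\le(1+2\kappa)\En^\pi+4A^\pi/K+B.\label{eq:lambda}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Consider a cycle of type 4. The first job left out of the prefix at $c_k$ has its deadline by $t_{k+1}$, and so does every job in the prefix. That first job is released at $t_{k+1}$. Together with the prefix, it forms a set of justified jobs whose total energy exceeds $e_0$. These sets are disjoint for different cycles, which gives the first bound in \eqref{eq:count}. An unjustified job is released by working ahead, either in a cycle of type 1--3 or in the last open phase. This gives the second bound.

To prove \eqref{eq:lambda}, let $D=\int_0^T\sum_iw_i\Delta_i^\pi\,dt$, and let $D'$ be the integral in Lemma~\ref{lem:forecast}. For the forecast-free version take $D'=0$. Since open phases last $e_0/\PI$,
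\begin{equation}\label{eq:t12}
N_1e_0\le\PI T^\pi,\qquad N_2\le n^\pi .
\end{equation}
In a cycle of type 3, every job that adds to the debt arrives after $c_k$. As $\pi$ is asleep, its AoS for that source is at least the age of the job. The whole debt $Ke_0$ is thus counted in $D+D'$, and
\begin{equation}\label{eq:t3}
N_3e_0\le(D+D')/K .
\end{equation}

Now let $j$ be a justified job of source $i$, released at time $\ell_j$. If $\pi$ delivers source $i$ in $(r_j,\ell_j]$, charge $e_j$ to that delivery. These intervals are disjoint for jobs of one source, so no delivery is charged twice.

Otherwise, $\pi$ does not deliver source $i$ in $(r_j,d_j]$. This is clear if $\ell_j\ge d_j$. If $\ell_j<d_j$, then $\ell_j=c_k$ and $d_j\le t_{k+1}$ for a cycle of type 4, and $\pi$ sleeps on $[c_k,t_{k+1}]$. In both cases $d_j\le T$ and
\[
\int_{r_j}^{d_j}w_i\Delta_i^\pi\,dt\ge Ke_j .
\]
In both cases, too, the next job of source $i$ cannot be released before $d_j$. The job after that one therefore arrives after $d_j$. Hence each time lies in at most two of the intervals $(r_j,d_j]$ of justified jobs of source $i$, and
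\begin{equation}\label{eq:just}
\sum_{j\text{ justified}}e_j\le\sum_ie_in_i^\pi+2D/K .
\end{equation}
Add \eqref{eq:t12}--\eqref{eq:just}, with $N_2$ weighted by $e_0$, and apply Lemmas~\ref{lem:forecast} and~\ref{lem:bench}.
\end{IEEEproof}

Each open phase causes at most one wake-up, of mean energy $e_0$, and it contains at most $e_0$ of idle energy. In the closed phase that follows, the server idles only while $G>K^2e_0$. The integral of $G$ over that phase is at most $K e_0\theta$, so this idling lasts at most $\theta/K$ and costs at most $e_0/K$. The expected busy energy is at most the expected sum of $e_j$ over released jobs. By \eqref{eq:count},
\begin{equation}
\En\le(3+1/K)(\E\Lambda+e_0).
\end{equation}
With \eqref{eq:lambda}, $\kappa\le1$ and $K=16/\delta$, this proves \eqref{eq:mainE}.

\subsection{Holding and Wake-up Delay Analysis}
Call a job \emph{stalled} if it is held or the server is not awake. Let $H(t)$ be the sum of $v_j$ over stalled jobs, and let $Q=\E\int_0^TH\,dt$.

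\begin{lemma}\label{lem:stall}
We have $Q\le15K^2J^\pi+B$. For the forecast-free version, the same holds with $24(\mu\theta)^2A^\pi$ added on the right.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma$ be the cost accumulated by held jobs in $[0,T]$. A job accumulates at most $Ke_j$ before its deadline. Whatever it accumulates while held after its deadline is part of a debt. There are at most $N+1$ closed phases, and at most one job per source is still held at $T$. By \eqref{eq:count},
\begin{equation}\label{eq:gamma}
\Gamma\le2K\Lambda+B .
\end{equation}

Jobs are never released while the server is asleep, and the server never goes to sleep while a released job remains. A released job is therefore stalled only if it is released during a waking period, and only until that period ends. If its age at release is $a$, the conditional mean of this cost is $w_j(a\theta+\theta^2)$. For $a\ge\theta$, this is at most four times the cost $w_ja^2/2$ that it accumulated while held. For $a<\theta$, it is at most $2w_j\theta^2$. Hence
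\begin{equation}\label{eq:Q}
Q\le5\,\E\Gamma+2\,\E\Xi,
\end{equation}
where $\Xi$ is the sum of $w_j\theta^2$ over the jobs that are released by time $T$, during a waking period, at an age below $\theta$.

For the forecast-free version, $\theta\le\mu\theta\,p_j$ and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:xi0}
\E\Xi\le12(\mu\theta)^2A^\pi+B .
\end{equation}

For the version with forecast, an \emph{outage} starts at a time $\sigma$, which is $0$ or a time of going to sleep, and lasts until the next wake-up is completed. Each source contributes at most one job to $\Xi$ per outage, and that job arrives after $\sigma-\theta$. Cut the outage at the ticks of the wake clock. Each piece $[t,t')$ starts at $\sigma$ or at a tick that finds the server asleep, and it ends at the next tick. Assign the job to the piece that contains $\max\{r_j,\sigma\}$. Then $t\le T$, and the source $i$ of the job has $U_i(t-\theta)<t'$. The piece thus receives at most
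\[
\theta^2\sum_iw_i\one\{U_i(t-\theta)<t'\},
\]
whose mean, given $\F_\infty$ and the past at $t$, is $g(t)$. By \eqref{eq:proj},
\[
\E\Xi\le\E\sum_{\sigma\le T}G(\sigma)+\E\int_0^T\one\{\text{asleep}\}\frac{G(t)}{\theta}\,dt .
\]
Here $G(0)\le\theta^2\sum_iw_i$. The server goes to sleep at most $N$ times, and each time $G\le K^2e_0$ by right-continuity. It is asleep only in closed phases, so the integral is at most $(N+1)Ke_0$. By \eqref{eq:count},
\begin{equation}\label{eq:xi}
\E\Xi\le2K^2\E\Lambda+B .
\end{equation}

Insert \eqref{eq:gamma} and either \eqref{eq:xi0} or \eqref{eq:xi} into \eqref{eq:Q}. The lemma follows from $10K+4K^2\le5K^2$ and $\E\Lambda\le3J^\pi+B$.
\end{IEEEproof}

\subsection{Queueing Analysis}
This is the only step that needs the extra speed. The two policies have different jobs, so we record, for each of our jobs, the probability that $\pi$ has already refreshed its source.

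\begin{lemma}\label{lem:queue}
Let LCFS-P run at speed $s=1+\varepsilon$, with any rules for releasing jobs and for waking. For every policy $\pi$ of speed $1$, in any initial power state,
\begin{equation}
A\le Q/\beta+4\beta^{-\nu}A^\pi+B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on $\F_\infty$. Let $y_i(r,t)$ be the conditional probability that $\pi$ delivers source $i$ in $(r,t]$, and let $\bar x_i(t)$ be the conditional mean of its share. Then $\sum_i\bar x_i\le1$, and $y_i(r,\cdot)$ is absolutely continuous with
\begin{equation}\label{eq:y}
0\le p_i\,\partial_ty_i(r,t)\le\bar x_i(t).
\end{equation}
For one of our current jobs $j$, of source $i$, put $y_j=y_i(r_j,t)$. Since $r_j$ is an update time, the conditional mean of $\Delta_i^\pi(t)$ is at least $a_j(1-y_j)$. Current jobs belong to distinct sources. Hence
\begin{equation}\label{eq:vstar}
V^*=\sum_jv_j(1-y_j)\quad\text{satisfies}\quad\E\int_0^TV^*dt\le A^\pi .
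\end{equation}

\emph{Potential.} Number the current jobs, held or released, from oldest to latest. With $\eta=\varepsilon/2$, define
\[
Z_j=\sum_{k\ge j}p_ky_k,\qquad\Phi=\frac12\sum_jw_j(\eta a_j+Z_j)^2 ,
\]
and put $m_j=w_j(\eta a_j+Z_j)$. By \eqref{eq:y}, $Z_j$ grows at rate at most $1$, and $Z_j\le a_j$. Thus
\begin{equation}\label{eq:m}
\eta v_j\le m_j\le(1+\eta)v_j .
\end{equation}
An arrival does not change $\Phi$, since the new job has $a_j=y_j=0$. Between deliveries, the term of job $j$ grows at rate at most $(1+\eta)m_j$. We deliver job $k$ with intensity $sx_k/p_k$. This increases no term, and it lowers the term of each $j\le k$ by at least
\[
m_jp_ky_k-\tfrac12w_jp_k^2 .
\]
For $j<k$ this follows by expanding the square, and for $j=k$ the whole term disappears.

\emph{Drift.} Let $\mathcal D$ be the growth rate of $\Phi$ plus the sum of its jumps weighted by their intensities. Set $R=0$ when the server is not awake, so that our cost rate is always $H+R$. Suppose that $R>0$. Let $\mathcal O$ be the set of released jobs up to and including the oldest one with a positive share, and put $m_{\mathcal O}=\sum_{j\in\mathcal O}m_j$. The jobs outside $\mathcal O$ have total cost rate at most $H+\beta R$. By \eqref{eq:m},
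\[
\eta(1-\beta)R\le m_{\mathcal O}\le(1+\eta)R .
\]
Every $j\in\mathcal O$ satisfies $j\le k$ whenever $x_k>0$. Keep only the jumps of the terms in $\mathcal O$, and use $(1+\eta)^2\le9/4$ and $s\le2$. This gives
\begin{align}
\mathcal D\le{}&\tfrac94(H+\beta R)+(1+\eta-s)\,m_{\mathcal O}\nonumber\\
&+s\,m_{\mathcal O}\sum_kx_k(1-y_k)+\sum_kx_kp_k\sum_{j\in\mathcal O}w_j .\label{eq:drift}
\end{align}
Since $\eta^2=8\beta$ and $\beta\le1/32$, the second term is
\[
-\eta m_{\mathcal O}\le-8\beta(1-\beta)R\le-\tfrac{31}4\beta R .
\]
Since $x_k\le v_k/(\beta R)$, the third term is at most $3V^*/\beta$.

For the last term, put $Y=\sum_jw_jp_j\one\{a_j<p_j/\beta\}$. If all $p_j$ equal $p$, the term is $\sum_{j\in\mathcal O}w_jp\le\beta R+Y$. In general, $\sum_{j\in\mathcal O}w_j\le R/a_k$ whenever $x_k>0$. Job $k$ then contributes at most $x_k\beta R$ if $a_k\ge p_k/\beta$, and at most $w_kp_k/\beta$ otherwise. In both cases the last term is at most $\beta R+\beta^{2-\nu}Y$. Altogether,
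\begin{equation}\label{eq:drift2}
\mathcal D\le-4\beta R+\tfrac94H+3V^*/\beta+\beta^{2-\nu}Y .
\end{equation}
This also holds when $R=0$, because then $\mathcal D\le\frac94H$.

\emph{Integration.} The potential starts at zero, and it is nonnegative and bounded on $[0,T]$. Hence $\E\int_0^T\mathcal D\,dt=\E\Phi(T)\ge0$. Each job adds at most $w_jp_j^2/\beta$ to $\int Y\,dt$. By \eqref{eq:vstar}, \eqref{eq:drift2} and Lemma~\ref{lem:count},
\[
\E\int_0^TR\,dt\le\frac{9Q}{16\beta}+\Big(\frac{3}{4\beta^2}+\frac{3}{\beta^{\nu}}\Big)A^\pi+B .
\]
Adding $Q$ to both sides proves the lemma.
\end{IEEEproof}

Lemmas~\ref{lem:stall} and~\ref{lem:queue} give \eqref{eq:mainA} for both versions. The forecast-free version uses no side information, so we may take $\F_0=\F_\infty$ without changing its behavior. This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Trade-off Curve and Poisson Sources}
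Scaling the weights by one common factor traces the whole trade-off curve.

\begin{corollary}
Suppose that a policy of speed $1$ has long-run average weighted AoS at most $\bar\Delta>0$ and average power at most $\bar P>0$. Run the proposed policy at speed $1+\varepsilon$, with the same filtration and the weights $w_i\bar P/\bar\Delta$. Then its average power is at most $(3+6\kappa+2\delta)\bar P$, and its average AoS in the original weights is at most $2C\bar\Delta$.
\end{corollary}
\begin{IEEEproof}
In the scaled weights, $\limsup J^\pi/T\le2\bar P$. Divide \eqref{eq:mainE} and \eqref{eq:mainA} by $T$.
\end{IEEEproof}

For the Poisson sources of \cite{gh}, spare capacity can replace the speed-up.

\begin{corollary}
Let the sources be independent Poisson processes with rates $\lambda_i$ and $\rho=\sum_i\lambda_ip_i<1$. Run the proposed policy, with forecast, at speed $1$ and with $\varepsilon=(1-\rho)/2$. Then \eqref{eq:mainE} and \eqref{eq:mainA} hold with $C=O(\varepsilon^{-2}\delta^{-2}+\varepsilon^{-2\nu-2})$.
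\end{corollary}
\begin{IEEEproof}
The bound \eqref{eq:mainE} and Lemma~\ref{lem:stall} hold at speed $1$. We apply Lemma~\ref{lem:queue} to another policy $\pi'$, on a server with rates $\mu_i/(1+\varepsilon)$. This policy is always awake and treats every update as a separate customer of a processor-sharing queue. The load $\rho'$ of that queue satisfies $1-\rho'\ge\varepsilon$.

In a stationary M/G/1 processor-sharing queue, a customer of size $x$ has a sojourn time with mean $x/(1-\rho')$ and variance at most $x^2/(1-\rho')^2$ \cite{yash}. Starting empty only shortens sojourn times. An unsynchronized period ends no later than the departure of the customer that started it. The sizes for source $i$ have second moment at most $8p_i^2$, so
\[
A^{\pi'}\le8\varepsilon^{-2}T\sum_iw_i\lambda_ip_i^2 .
\]
On the other hand, consider the last update of source $i$ before $t$, and the event that its service clock has not ticked since. For every $\pi$ of speed $1$,
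\[
\E\Delta_i^\pi(t)\ge\int_0^ta\lambda_ie^{-(\lambda_i+\mu_i)a}\,da .
\]
As $\lambda_i\le\mu_i$, this gives $A^\pi\ge\frac T4\sum_iw_i\lambda_ip_i^2-B$. Thus $A^{\pi'}\le32\varepsilon^{-2}A^\pi+B$, and the claim follows.
\end{IEEEproof}

\section{Worst-Case Results}\label{sec:limits}
We now examine the speed-up, the wake-up time and the exponential service. An instance \emph{forces ratio $r$ at speed $s$} if there is a clairvoyant policy $\pi$ of speed $1$ such that every uninformed policy $\pi'$ of speed $s$ satisfies
\[
\liminf_{T\to\infty}J^{\pi'}/T\ge r\limsup_{T\to\infty}J^\pi/T .
\]
Policy $\pi'$ may be randomized and may know the law of the updates.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every integer $m\ge16$ and every $\theta$, an instance with at most $2m^4$ sources of unit service rate forces ratio $cm^2$ at every speed $s\le1+1/m$.
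\item[(b)] For every value of $\mu\theta\ge2$, an instance with one Poisson source forces ratio $(\mu\theta)^2/15$ at every speed.
\item[(c)] Change the model so that a delivery needs exactly one unit of work on the newest packet, and a new update voids that work. For every $s\ge1$ and $M$, an instance with $M$ sources forces ratio $M^{1/(2s+1)}/(32s)-1$ at speed $s$.
\end{enumerate}
\end{theorem}

Taking $m$ of order $\min\{1/\varepsilon,M^{1/4}\}$ in (a) gives the bound of order $\min\{\varepsilon^{-2},\sqrt M\}$ for small $\varepsilon$ and large $M$. For fixed $\varepsilon$ and $\delta$, part (b) matches the forecast-free bound of Theorem~\ref{thm:main}. In (c), a bounded ratio requires $s=\Omega(\log M/\log\log M)$. In the proofs of (a) and (c), $\pi$ wakes once and never sleeps, and the powers are chosen so small that its energy is negligible.

\subsection{Speed-up}
Put $n=8m^3$ and $L=m^4=mn/8$. There are $2n$ \emph{light} sources of weight $1$ and $L$ \emph{heavy} sources of weight $m$. The following pattern is repeated independently with a long period, and times are measured from the start of the period. All light sources are updated at time $0$. A uniformly random half of them is updated again at time $n$. Heavy source $k$ is updated at time $2n+k$.

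An uninformed policy synchronizes at most $sn$ light sources by time $n$ in expectation, and half of these, on average, are updated again. Fix $t\in[2n+L/2,\,2n+L]$. Let $b_1$ be the number of unsynchronized light sources. Let $b_2$ be the number of unsynchronized heavy sources among those already updated in this period. Then
\begin{align*}
\E(b_1+b_2)&\ge2n-\frac{sn}2+(t-2n-1)-s(t-n)\\
&\ge\frac n2-\frac tm-1\ge\frac n5 .
\end{align*}
The light sources counted have AoS at least $L/2=mn/16$. The heavy ones have total AoS at least $b_2(b_2-1)/2$. Either $\E b_1$ or $\E b_2$ is at least $n/10$, so by Jensen's inequality the expected cost rate is $\Omega(mn^2)$. Each period therefore costs $\Omega(m^2n^3)$.

The clairvoyant policy first serves the light sources that are not updated again. It then serves the other light sources, not before time $n$, and then the heavy sources in order. Suppose the period starts with all sources synchronized. The $k$th item of this list is available by time $k$. It is therefore delivered by time $k+1+2S$, where $S$ is the largest absolute partial sum of the centered service times. Doob's inequality gives $\E S^2\le4(2n+L)=O(m^4)$. The light sources thus cost $O(n^3)$, and the heavy ones cost $O(mL\cdot m^4)=O(n^3)$.

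In any other period, $\pi$ serves unsynchronized sources in any order. Whatever the past, a period ends with an unsynchronized source with a probability that is exponentially small in its length. For a long enough period, these cases add at most $1$ to the mean cost per period. This proves (a).

\subsection{Wake-up Time}
Take $\mu=w_1=1$, $\theta\ge2$, an update rate $\lambda$ with $\lambda\theta^2(2\theta\ln\theta+2)\le1$, and $\PI=\PW=\PB=\lambda\theta^2$. Without side information,
\[
G(t)\ge\theta^2\frac{\lambda\theta}{1+\lambda\theta}\ge\frac{\lambda\theta^3}{2}.
\]
By Lemma~\ref{lem:forecast}, dormant time costs an uninformed policy at least $\lambda\theta^2/2$ per unit in AoS. By Lemma~\ref{lem:bench}, all other time costs it at least $\lambda\theta^2/3$ per unit in energy. Its average cost is thus at least $\lambda\theta^2/3$.

The clairvoyant policy stays out of the sleep state from $2\theta\ln\theta$ before each update until the next delivery after it, and it sleeps otherwise. It serves the source whenever it is awake and unsynchronized. At an update, it is still waking with probability at most $\theta^{-2}$. The remaining waking time $W$ hence has $\E W\le1$ and $\E W^2\le2$. With a service time $X$, the AoS cost per update is at most $\E(W+X)^2/2\le4$. The energy per update is at most $\lambda\theta^2(2\theta\ln\theta+2)\le1$. The average cost is at most $5\lambda$, which proves (b).

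\subsection{Constant Service Time}
Take unit weights, $m=\lfloor2s\rfloor+1$ and $q=M^{-1/m}$. Divide time into frames of $m+1$ slots, each slot of length $1/m$. Every source is updated at the start of each frame. At each of the $m$ inner slot boundaries, a source with no update since the start of the frame is spared with probability $q$, independently. All sources that are not spared are updated.

A source is spared for a whole frame with probability $1/M$. The clairvoyant policy delivers it if it is the only such source, which happens with probability at least $1/(eM)$ in each frame. Frames are shorter than $2$, so its average cost is at most $2M(eM+1)<8M^2$.

At speed $s$, a slot provides less than half a unit of work. A delivered packet must therefore survive a boundary at which it has already received more than half a unit. At most $2sT$ packets receive that much work by time $T$. Under an uninformed policy, each survives the first such boundary with conditional probability at most $q$. The numbers $n_i$ of deliveries thus satisfy $\E\sum_in_i\le2sqT$.

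Every source is updated in every frame, so its AoS is at least the time since its last delivery minus $2$. By convexity, the expected AoS cost is at least
\[
\E\sum_i\frac{T^2}{2(n_i+1)}-2MT\ge\frac{M^2T^2}{2(2sqT+M)}-2MT .
\]
The long-run average is at least $M^2/(4sq)-2M$. Dividing by $8M^2$ and using $m\le2s+1$ proves (c).

\section{Conclusion}\label{sec:concl}
For a time-shared server with exponential service and wake-up times and a small speed margin, one explicit policy is within a constant factor of the best causal age-energy trade-off. This holds for any number of sources and any exogenous update process, provided that idling draws no more power than serving or waking. The policy needs only a scalar forecast over one wake-up time, and it needs no statistics at all when waking is about as fast as the fastest service.

Three questions remain. For fixed $\mu\theta$ and clairvoyant benchmarks, the optimal exponent of $1/\varepsilon$ lies between $2$ and $4$ for equal service rates, and between $2$ and $6$ in general. We do not know whether the power factor $3+6\kappa$ can be lowered. It is also open whether a polylogarithmic speed-up suffices for constant service times.

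\begin{thebibliography}{99}
\bibitem{aoi} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{aos} J. Zhong, R. D. Yates, and E. Soljanin, ``Two freshness metrics for local cache refresh,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{gh} J. Gong and J. Huang, ``Age-energy analysis in multi-source systems with wake-up control and packet management,'' arXiv:2505.16073, 2025.
\bibitem{hg} J. Huang and J. Gong, ``Age-energy trade-off in status update system with wake-up control,'' arXiv:2305.07221, 2023.
\bibitem{xu} J. Xu, X. Wu, Q. Huang, and P. Sun, ``How should the server sleep? Age-energy tradeoff in sleep-wake server systems,'' arXiv:2204.12020, 2022.
\bibitem{tang} H. Tang, J. Wang, Z. Tang, and J. Song, ``Scheduling to minimize age of synchronization in wireless broadcast networks with random updates,'' arXiv:1907.07380, 2019.
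\bibitem{he} Y. He, Y. Chen, J. Wang, and J. Song, ``Age of synchronization minimization in wireless networks with random updates and time-varying timeliness requirement,'' arXiv:2410.04281, 2024.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, 2018.
\bibitem{sv} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{ht} Y.-P. Hsu and Y.-H. Tseng, ``Timely information updating for mobile devices without and with ML advice,'' arXiv:2512.17381, 2025.
\bibitem{karlin} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol. 11, 1994.
\bibitem{lam} T.-W. Lam, L.-K. Lee, H.-F. Ting, I. K. K. To, and P. W. H. Wong, ``Sleep with guilt and work faster to minimize flow plus energy,'' in \emph{Proc. ICALP}, 2009.
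\bibitem{buch} N. Buchbinder, T. Kimbrel, R. Levi, K. Makarychev, and M. Sviridenko, ``Online make-to-order joint replenishment model: Primal-dual competitive algorithms,'' \emph{Oper. Res.}, vol. 61, no. 4, 2013.
\bibitem{bien} M. Bienkowski, J. Byrka, M. Chrobak, {\L}. Je\.z, D. Nogneng, and J. Sgall, ``Better approximation bounds for the joint replenishment problem,'' in \emph{Proc. ACM-SIAM SODA}, 2014.
\bibitem{ep} J. Edmonds and K. Pruhs, ``Scalably scheduling processes with arbitrary speedup curves,'' in \emph{Proc. ACM-SIAM SODA}, 2009.
\bibitem{gupta} A. Gupta, S. Im, R. Krishnaswamy, B. Moseley, and K. Pruhs, ``Scheduling jobs with varying parallelizability to reduce variance,'' in \emph{Proc. ACM SPAA}, 2010.
\bibitem{eim} J. Edmonds, S. Im, and B. Moseley, ``Online scalable scheduling for the $\ell_k$-norms of flow time without conservation of work,'' in \emph{Proc. ACM-SIAM SODA}, 2011.
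\bibitem{levi} R. Levi, M. P\'al, R. O. Roundy, and D. B. Shmoys, ``Approximation algorithms for stochastic inventory control models,'' \emph{Math. Oper. Res.}, vol. 32, no. 2, 2007.
\bibitem{dm} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B: Theory of Martingales}. North-Holland, 1982.
\bibitem{yash} S. F. Yashkov, ``Processor-sharing queues: Some progress in analysis,'' \emph{Queueing Syst.}, vol. 2, 1987.
\end{thebibliography}
\end{document}
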